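# Lossless Data Selection for LoRA: Optimal Subset Size and Rank for a Benign Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

Landscape analyses of Low-Rank Adaptation (LoRA) suggest that better training data can stand in for adapter rank. They do not say how much rank can be saved, how few examples are needed, or whether the selected data still lead to the same adapter. We answer these questions for convex example losses, which include cross-entropy in the linearized regime. Let $M_\star$ be an $n_1\times n_2$ adapter of rank $r_\star$, for instance the optimum on a large pool. Suppose the per-example gradients at $M_\star$ cover the low-rank directions with condition number $\kappa$. Then $O(\kappa r_\star(n_1+n_2))$ examples can be weighted so that every second-order stationary point of LoRA with weight decay gives exactly $M_\star$. This holds from rank $O((1+\Lambda)r_\star)$ upward, where $\Lambda$ compares curvature with gradient coverage. Both bounds are optimal up to absolute constants, and neither involves the pool size, a logarithm, or a restricted isometry property. For binary cross-entropy, a softmax temperature removes the excess rank entirely. The weights are computed from $M_\star$ by a semidefinite program that also certifies the landscape.

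## 1 Introduction

LoRA fine-tunes a frozen matrix $W_0\in\mathbb R^{n_1\times n_2}$ by learning an update $M=UV^\top$ whose factors have $r$ columns (Hu et al., 2022). Its cost depends on two budgets, the rank and the number of training examples. Zhang, Fang, Ma, Teng and Ma (2026) argue that these budgets are linked, because well-chosen data improve the geometry of the loss and so lower the rank needed to avoid spurious local minima. They propose selecting data for broad coverage of the update directions and low softmax saturation, and they support these criteria experimentally. This raises a basic question: how small can the dataset and the rank be made together, if training must still reach the adapter that the full data define?

Existing theory does not settle this. If the loss has condition number $\chi$ along low-rank directions, Zhang et al. (2026) exclude spurious minima when $r/r_\star>(\chi-1)^2$. The sharp threshold under this restricted isometry property (RIP) is $(\chi-1)^2/4$ (Ouyang et al., 2025; McRae and Zhang, 2026). Three obstacles stand between these results and a theory of selection. First, changing the data changes the minimizer. Second, RIP constants are hard to compute, already for sparse vectors (Tillmann and Pfetsch, 2014). Third, small datasets can have no useful RIP at all. If each of $m$ examples measures $M$ along one rank-one matrix, as in a binary prediction from a single token, then $\chi\ge n_1n_2/m$ for every weighting (Section 5.1).

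We take a different route. Weight decay creates a spectral gap between the directions that the optimum uses and those it does not. We show that example weights can enlarge this gap relative to the curvature while leaving the optimum exactly in place. A large enough gap rules out spurious stationary points, with no lower bound on curvature.

**Main Contributions:**

- We give a landscape certificate that is convex in the example weights (Proposition 4.2). Under gradient coverage, it can be met with $O(\kappa r_\star(n_1+n_2))$ examples at every rank $r\ge(1+800\Lambda)r_\star$ (Theorem 4.3). For bounded $\kappa$, this is a constant number of examples per parameter of the target.
- We prove matching lower bounds on size and rank that apply to every selection and weighting. We also show that selection can save an arbitrarily large amount of rank (Theorem 4.4).
- For binary cross-entropy, weights and a temperature make the landscape benign at the exact rank $r_\star$ on every pool with a nondegenerate optimum. Under coverage, a single small sample works for all targets of that rank (Theorem 5.1).

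## 2 Related Work

**LoRA theory.** Linearized fine-tuning is studied empirically by Malladi et al. (2023). In that regime, Jang et al. (2024) exclude spurious minima, after a generic perturbation, at a rank of order the square root of the number of examples. At our subset size this rank still grows with the layer width. Kim et al. (2025) and Zhang et al. (2026) allow nonlinear models but assume restricted strong convexity.

**Low-rank optimization.** The trade-off between rank and conditioning goes back to R. Y. Zhang (2025). McRae (2025) combines over-parameterization with dual certificates, and McRae (2026) requires upper isometry only on the tangent space at the target. These are the closest precedents for Proposition 4.2, whose proof follows their practice of testing the Hessian along the target's factors. They take the data as given, whereas we design the data. That a strictly complementary dual solution confines the primal solution to a small subspace is also the basis of Ding et al. (2021).

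**Data selection.** Practical methods match or score gradients (Killamsetty et al., 2021; Xia et al., 2024). Cohen-Addad et al. (2026) approximate the loss when the data matrix is nearly low-rank. Choosing data so that a learner returns a prescribed model is the subject of machine teaching (Liu and Zhu, 2016). Carathéodory-type arguments preserve a convex optimum with a number of examples proportional to the ambient dimension (see Hanneke et al., 2025). Here that dimension is $n_1n_2$, and these arguments do not control the factorized landscape.

Our sampling proof uses the barrier method of Batson et al. (2012), in the regularized form of Allen-Zhu et al. (2015) and applied to random samples as by Srivastava and Vershynin (2013). Its last step is a version of the golfing scheme of Gross (2011) that reuses one sample. Our coverage condition is of the small-ball type (Mendelson, 2015).

## 3 Preliminaries

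**Example losses.** Write $d=n_1+n_2$. Each example $x$ has a loss $\ell_x(M)$.

**Assumption 3.1 (Convex example losses).** Each $\ell_x$ is convex and $C^2$, and it is constant on every segment on which it is affine. There is a positive semidefinite quadratic form $q_x$ with $\nabla^2\ell_x(M)[H,H]\le q_x(H)$ for all $M,H$.

Squared losses satisfy this assumption. So does cross-entropy, for any number of classes, when the logits $b_x+\mathcal A_x[M]$ are affine in $M$. Its Hessian is the variance of the entries of $\mathcal A_x[H]$ under the softmax probabilities. We may therefore take $q_x(H)$ to be the squared norm of the centered vector $\mathcal A_x[H]$. The variance vanishes only when $H$ shifts all logits equally, which leaves the loss constant.

**Weighted LoRA.** For finitely many examples with weights $w_i\ge0$ and weight decay $\lambda>0$, let $L_w=\sum_iw_i\ell_i$ and

$$
h_w(U,V)=L_w(UV^\top)+\tfrac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big),\qquad F_w(M)=L_w(M)+\lambda\|M\|_* .
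$$

We have $h_w(U,V)\ge F_w(UV^\top)$, with equality for the balanced factors given by the singular value decomposition. A second-order stationary point (SOSP) has zero gradient and positive semidefinite Hessian. Every local minimum is an SOSP, and a local minimum is spurious if it is not global.

**The target.** Fix a matrix $M_\star$ of rank $r_\star\ge1$ with compact singular value decomposition $P\Sigma Q^\top$. The main case is the regularized optimum on a full data pool. Define

$$
E=PQ^\top,\qquad \mathcal T=\{PA^\top+BQ^\top\},\qquad g_x=-\nabla\ell_x(M_\star).
$$

Here $\mathcal T$ is the tangent space at $M_\star$, and $\mathcal P_{\mathcal T}$ denotes the orthogonal projection onto it. By convexity, $M_\star$ minimizes $F_w$ if and only if

$$
\sum_iw_ig_i=\lambda(E+W)\quad\text{for some }W\in\mathcal T^\perp\text{ with }\|W\|_{\rm op}\le1. \tag{1}
$$

We say that $w$ **teaches $M_\star$ at rank $r$** if $M_\star$ is the only minimizer of $F_w$ and every SOSP of $h_w$ with $r$ columns is a global minimizer with $UV^\top=M_\star$.

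## 4 Gradient Coverage and Selection Thresholds for a Benign Landscape

### 4.1 Definition of Gradient Coverage

Let $\nu$ be the distribution from which examples are drawn. It may be uniform on the pool, tilted toward preferred examples, or a population distribution. The target stays fixed when $\nu$ changes.

**Assumption 4.1 (Gradient coverage).** There are $c,C,\beta>0$ such that

$$
\begin{aligned}
\mathbb E_\nu\langle g_x,H\rangle_+&\ge c\|H\|_F&&\text{if }\|H\|_*\le20\sqrt{r_\star}\,\|H\|_F,\\
\mathbb E_\nu\langle g_x,H\rangle^2&\le C^2\|H\|_F^2&&\text{if }\operatorname{rank}H\le r_\star,\\
\mathbb E_\nu\,q_x(H)&\le\beta\|H\|_F^2&&\text{if }\operatorname{rank}H\le1.
\end{aligned}\tag{2}
$$

The first line says that in every approximately low-rank direction, some examples pull the adapter that way. The other two lines are second-moment bounds. No example is required to have bounded norm. We set

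$$
\kappa=\frac{C^2}{c^2}\ge1,\qquad \Lambda=\frac{\beta\|M_\star\|_*}{c\sqrt{r_\star}}\le\frac{\beta\|M_\star\|_F}{c}.
$$

### 4.2 Main Selection Results

For $\xi=(\xi_1,\xi_2)$ and $y=(y_1,y_2)$ in $\mathbb R^{n_1}\times\mathbb R^{n_2}$, write $\xi\circ y=\xi_1y_2^\top+y_1\xi_2^\top$. Let $z_1,\dots,z_{r_\star}$ be the columns of $Z=\left[\begin{smallmatrix}P\\Q\end{smallmatrix}\right]\Sigma^{1/2}$. Each example defines a $d\times d$ matrix $B_x\succeq0$ by

$$
y^\top B_xy=\sum_jq_x(z_j\circ y).
$$

This matrix bounds the curvature met when a spare adapter column $y$ is turned toward the target. At an SOSP other than the target, that curvature must offset the spectral gap in (1), summed over all spare columns. This observation gives a certificate.

**Proposition 4.2 (Landscape certificate).** Suppose Assumption 3.1 holds, the weights $w_i$ are positive, and:

- **(C1)** equation (1) holds with $\|W\|_{\rm op}\le1-\gamma$ for some $\gamma\in(0,1]$;
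- **(C2)** no nonzero matrix $P\Theta Q^\top$ with $\Theta$ symmetric is orthogonal to every $g_i$.

Then $w$ teaches $M_\star$ at each rank $r\ge r_\star$ for which either

$$
\textbf{(R1)}\quad(r-r_\star)\gamma\lambda>\Big\|\sum_iw_iB_i\Big\|_{\rm op}\qquad\text{or}\qquad\textbf{(R2)}\quad\gamma\lambda>2\beta_w\|M_\star\|_{\rm op}.
$$

Here $\beta_w$ is the maximum of $\sum_iw_iq_i(H)$ over rank-one $H$ with $\|H\|_F=1$.

Conditions (C1) and (R1) are linear equations and linear matrix inequalities in $(w,\gamma)$, and (C2) is a rank test. For a given rank budget, the search for weights is therefore a semidefinite program. A solution certifies the landscape without any need to verify (2).

To show that few examples suffice, we first approximate one low-rank matrix by a nonnegative combination of sampled gradients. A barrier argument discards the samples that would spoil the operator norm, which avoids the logarithm and the boundedness assumption of matrix Bernstein inequalities. A one-sided concentration inequality then makes the approximation uniform over low-rank matrices. Uniformity lets the same sample correct its own error repeatedly, until (1) holds exactly.

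**Theorem 4.3 (Lossless selection with a benign landscape).** There is an absolute constant $K_0$ with the following property. Suppose Assumptions 3.1 and 4.1 hold, and draw

$$
m\ge K_0\,\kappa\,r_\star(n_1+n_2)
$$

examples independently from $\nu$. With probability at least $1-e^{-r_\star d}$, for every $\lambda>0$ there are positive weights on these examples that satisfy (C1), (C2) and (R1) at every rank

$$
r\ge(1+800\Lambda)\,r_\star .
$$

In particular, they teach $M_\star$ at all these ranks.

### 4.3 Matching Lower Bounds

No selection rule can improve either bound by more than a constant factor over this class of losses. One family of squared losses shows both facts.

**Theorem 4.4 (Optimality of size and rank).** Let $1\le r_\star\le r$, $n_1=n_2=n\ge r+r_\star$, $\kappa\ge121$ and $\Lambda>0$. There are a distribution $\nu$ of squared losses, a number $\lambda_0>0$, and a rank-$r_\star$ minimizer $M_\star$ of $\mathbb E_\nu\ell_x+\lambda_0\|\cdot\|_*$ that satisfy Assumptions 3.1 and 4.1 with these values of $\kappa$ and $\Lambda$, such that the following hold.

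1. Draw a pool of $N\ge3$ examples. With probability at least $1-e^{-n^2/50}$, every weighted subset for which $M_\star$ minimizes $F_w$ has size at least $\min\{\kappa r_\star n/484,\ n^2/(100\log N)\}$.
2. If $r<\Lambda r_\star/352$, every finite weighted set of examples for which $M_\star$ minimizes $F_w$ has a spurious local minimum at rank $r$.
3. For every value of $\Lambda$, LoRA trained on $\nu$ itself with weight decay $\lambda_0$ has a spurious local minimum at rank $r$.

Parts 1 and 2 allow any weight decay $\lambda>0$. Thus the worst-case rank is $\Theta((1+\Lambda)r_\star)$, and the worst-case size is $\Theta(\kappa r_\star d)$ until it approaches the ambient dimension. In part 3, take $\kappa=121$ and $\Lambda=1/(800r_\star)$. The full data then have a spurious minimum at an arbitrarily large rank, while $O(r_\star d)$ selected examples teach the same optimum at rank $r_\star+1$.

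The proofs for this section are in Appendix B.

## 5 Towards Exact-Rank Fine-Tuning under Cross-Entropy

We now consider two classes. Absorb the label into the margin $\mu_x(M)=b_x+\langle A_x,M\rangle$, and let $\rho(t)=1/(1+e^t)$. At temperature $\tau\ge1$,

$$
\ell_x^\tau(M)=\tau\log\big(1+e^{-\mu_x(M)/\tau}\big),\qquad g_x^\tau=\rho\big(\mu_x(M_\star)/\tau\big)A_x,\qquad q_x^\tau(H)=\frac{\langle A_x,H\rangle^2}{4\tau}. \tag{3}
$$

Ordinary cross-entropy is the case $\tau=1$.

### 5.1 Selection Criteria Based on Gradient Coverage

**Coverage and saturation.** Both criteria of Zhang et al. (2026) enter through the floor $c$. The features $A_x$ must reach every low-rank direction. The factor $\rho$, which is the predicted probability of the wrong label, must not be too small. A larger floor lowers the number of examples and the rank together.

**Single-token features.** Let $A_x=y\,ab^\top$, where $y=\pm1$ is the label and $a,b$ are independent standard Gaussian vectors. Suppose that on a set of inputs of probability at least $35/36$, both labels have true and predicted probability at least $p$. For $\|H\|_F=1$, the variable $a^\top Hb$ has second moment $1$ and fourth moment at most $9$. Hölder's inequality gives $\mathbb E|a^\top Hb|\ge1/3$, and the excluded inputs contribute at most $1/6$. Hence (2) holds at $\tau=1$ with $c=p^2/6$, $C=1$ and $\beta=1/4$. For fixed $p$ and $\|M_\star\|_F$, Theorem 4.3 needs only $O(r_\star d)$ examples and rank $O(r_\star)$.

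An RIP bound cannot give this conclusion. On $m$ such examples, the Hessian at any point is $\sum_it_i\langle\Phi_i,H\rangle^2$ with $t_i\ge0$ and unit rank-one matrices $\Phi_i$. Along some $\Phi_i$ it is at least $\sum_it_i/m$. Along some coordinate matrix it is at most $\sum_it_i/(n_1n_2)$. So $\chi\ge n_1n_2/m$.

### 5.2 Removing the Excess Rank

Raising the temperature reduces curvature and keeps the direction of each example's gradient. Weights can then restore the gradient magnitudes. Inputs and labels are unchanged, and the trained adapter is still exactly $M_\star$.

**Theorem 5.1 (Teaching at the exact rank).**

1. *Arbitrary pools.* Let $M_\star$ be the unique minimizer of $\frac1N\sum_i\ell_i^1+\lambda\|\cdot\|_*$, and suppose the uniform weights satisfy (C1) for some $\gamma>0$. Let $\beta_1$ be the maximum of $\frac1N\sum_i\langle A_i,H\rangle^2$ over unit rank-one $H$. If $\tau>\max\{1,\beta_1\|M_\star\|_{\rm op}/(\gamma\lambda)\}$, then at temperature $\tau$ the weights

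$$
w_i=\frac1N\,\frac{\rho(\mu_i(M_\star))}{\rho(\mu_i(M_\star)/\tau)}
$$

teach $M_\star$ at every rank $r\ge r_\star$.

2. *One small sample for all targets.* Suppose the first two lines of (2) hold with $A_x$ in place of $g_x$, and draw $m\ge K_0\kappa r_\star d$ examples. With probability at least $1-e^{-r_\star d}$, the following holds for every matrix $M_\star$ of rank $r_\star$ and every $\lambda>0$. At all sufficiently large temperatures, some positive weights on this sample teach $M_\star$ at every rank $r\ge r_\star$.

Part 1 needs no coverage, and its weights use only the target's predictions. In part 2 the target may depend on the sample. For instance, it may be the optimum on an arbitrarily large pool of which the sample is a part.

With spare rank, the temperature has an explicit bound that does not involve the dimension.

**Corollary 5.2 (Trading temperature for rank).** Fix $M_\star$. Suppose the first line of (2) holds for $g_x^1$ and the second holds for $A_x$. For each $\tau\ge1$, with probability at least $1-e^{-r_\star d}$, a sample of $m\ge4K_0\kappa r_\star d$ examples can be weighted to teach $M_\star$ at temperature $\tau$ at every rank

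$$
r\ge r_\star+\frac{400\,C^2\sqrt{r_\star}\,\|M_\star\|_*}{c\,\tau}.
$$

The order $r_\star d$ is also necessary for cross-entropy. Fix the target, and draw a finite pool from a law under which $A_x$ lies in any given hyperplane with probability zero. Almost surely, $E$ lies outside the span of any set of fewer than $\dim\mathcal T$ of the matrices $\mathcal P_{\mathcal T}A_i$. So (1) requires at least $\dim\mathcal T=r_\star(d-r_\star)$ examples, at every temperature.

The proofs of Theorem 5.1 and Corollary 5.2 are in Appendix C.

## 6 Conclusion

For convex example losses with gradient coverage, we determined up to constants how far data selection can reduce the dataset and the LoRA rank while preserving the optimum. The answers are $\kappa r_\star(n_1+n_2)$ examples and rank $(1+\Lambda)r_\star$. For binary cross-entropy, a temperature brings the rank down to $r_\star$. The quantity to optimize is a spectral gap, which can be controlled by a convex program in the example weights. Extending the landscape guarantee beyond linearized models remains open.

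## A Appendix Overview

Appendix B proves the results of Section 4, Appendix C proves those of Section 5, and Appendix D states the limitations. We use three published facts.

- **Fact 1** (Boucheron et al., 2003, Corollary 3). Let $\psi$ be a bounded function of independent variables, and let $\psi^{(i)}$ be its value when the $i$-th variable is replaced by an independent copy. Suppose $\sum_i\mathbb E'(\psi-\psi^{(i)})_+^2\le v$ almost surely, where $\mathbb E'$ averages over the copies. Then $\Pr(\psi>\mathbb E\psi+t)\le e^{-t^2/(4v)}$ for $t>0$.
- **Fact 2** (Candès and Plan, 2011, Lemma 3.1). The $n_1\times n_2$ matrices of rank at most $k$ and unit Frobenius norm contain an $\epsilon$-net of size at most $(9/\epsilon)^{k(d+1)}$.
- **Fact 3** (Davidson and Szarek, 2001, Theorem II.13). A $p\times m$ standard Gaussian matrix with $m\le p$ has smallest singular value at least $\sqrt p-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$.

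Write $\widetilde H=\left[\begin{smallmatrix}0&H\\H^\top&0\end{smallmatrix}\right]$. Then $\lambda_{\max}(\widetilde H)=\|H\|_{\rm op}$ and $\xi^\top\widetilde Hy=\langle H,\xi\circ y\rangle$. If a positive semidefinite quadratic form $q$ is at most $\beta$ on unit rank-one matrices, the triangle inequality for $\sqrt q$ gives

$$
q(\xi\circ y)\le\beta\big(\|\xi_1\|\|y_2\|+\|y_1\|\|\xi_2\|\big)^2\le\beta\|\xi\|^2\|y\|^2. \tag{4}
$$

## B Detailed Proofs for Section 4

### B.1 Proof of Proposition 4.2

Let $X=\left[\begin{smallmatrix}U\\V\end{smallmatrix}\right]$ be an SOSP. Put $M=UV^\top$, $G=-\nabla L_w(M)$, $S=\lambda I-\widetilde G$ and $q_w=\sum_iw_iq_i$.

**Stationarity.** The gradient of $h_w$ is $SX$, so $SX=0$. For $\xi\in\mathbb R^d$ and a unit vector $\omega\in\mathbb R^r$, the Hessian of $h_w$ along $\xi\omega^\top$ equals

$$
\xi^\top S\xi+\nabla^2L_w(M)[\xi\circ X\omega,\ \xi\circ X\omega].
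$$

It is nonnegative, so

$$
-\xi^\top S\xi\le q_w(\xi\circ X\omega). \tag{5}
$$

**The gap.** Let $S_\star=\lambda(I-\widetilde E-\widetilde W)$, and let $\Pi$ project onto the range of $Z$. The matrix $\widetilde E$ acts as $+1$ on the range of $\left[\begin{smallmatrix}P\\Q\end{smallmatrix}\right]$, as $-1$ on the range of $\left[\begin{smallmatrix}P\\-Q\end{smallmatrix}\right]$, and as zero on their common complement. The matrix $\widetilde W$ vanishes on both ranges. Hence $S_\star Z=0$ and $S_\star\succeq\gamma\lambda(I-\Pi)$.

By convexity, $\Delta:=\langle\nabla L_w(M)-\nabla L_w(M_\star),M-M_\star\rangle\ge0$. Moreover,

$$
2\Delta=\langle S-S_\star,\ XX^\top-ZZ^\top\rangle=-\langle S,ZZ^\top\rangle-\langle S_\star,XX^\top\rangle .
$$

With $\eta=\|(I-\Pi)X\|_F^2$, this yields

$$
\gamma\lambda\eta+2\Delta\le-\langle S,ZZ^\top\rangle. \tag{6}
$$

**Case (R1).** The kernel of $Z^\top X$ contains $r-r_\star$ orthonormal vectors, and $X\omega=(I-\Pi)X\omega$ for each of them. So one of them satisfies $\|X\omega\|^2\le\eta/(r-r_\star)$. Summing (5) over $\xi=z_j$ gives

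$$
-\langle S,ZZ^\top\rangle\le\Big\|\sum_iw_iB_i\Big\|_{\rm op}\frac{\eta}{r-r_\star}.
$$

**Case (R2).** Choose the unit vector $\omega$ that minimizes $s=\|X\omega\|$, and let $\Pi_X$ project onto the range of $X$. Apply (5) to $\xi=(I-\Pi_X)z_j$. Using $SX=0$, inequality (4) and $ZZ^\top\preceq2\|M_\star\|_{\rm op}\Pi$, we get

$$
-\langle S,ZZ^\top\rangle\le2\beta_w\|M_\star\|_{\rm op}\,s^2\big(r_\star-\langle\Pi,\Pi_X\rangle\big).
$$

If $s>0$, then $\Pi_X$ has rank $r$ and $XX^\top\succeq s^2\Pi_X$, so $\eta\ge s^2(r-\langle\Pi,\Pi_X\rangle)$. Thus, whether or not $s=0$,

$$
-\langle S,ZZ^\top\rangle\le2\beta_w\|M_\star\|_{\rm op}\,\eta .
$$

**Recovery.** In both cases, (6) forces $\eta=0$ and $\Delta=0$. The first equality gives $U=PK$ and $V=QK$ for some $K$, so $M-M_\star=P(KK^\top-\Sigma)Q^\top$. The second says that every $\ell_i$ is affine on the segment from $M_\star$ to $M$, because $\Delta$ is a positive combination of nonnegative terms. By Assumption 3.1 each $\ell_i$ is constant there, so $\langle g_i,M-M_\star\rangle=0$. Condition (C2) now gives $M=M_\star$.

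Since $\|K\|_F^2=\operatorname{tr}\Sigma$, we have $h_w(U,V)=F_w(M_\star)$, which is the global minimum by (1). Finally, any minimizer of $F_w$ is the product of an SOSP at all sufficiently large ranks. Conditions (R1) and (R2) persist as $r$ grows, so that minimizer is $M_\star$. ∎

### B.2 An Operator-Norm Bound from Second Moments

The next lemma is the source of the logarithm-free sample size. It inspects the samples in order and rejects any that would come too close to a spectral barrier.

**Lemma B.1.** Let $(Y,B)$ be a random pair of symmetric $d\times d$ matrices. Suppose $B\succeq0$, $\mathbb EB\preceq bI$, and $\mathbb E(u^\top Yv)^2\le\sigma^2$ for all unit $u,v$, where $\sigma>0$. For $m\ge36d$ independent copies, there is a subset $J\subseteq[m]$, depending on the copies, such that

$$
\mathbb E\,\lambda_{\max}\Big(\frac1m\sum_{i\in J}(Y_i+B_i)-\mathbb EY\Big)\le4b+13\sigma\sqrt{d/m}.
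$$

*Proof.* Put $s=\sigma\sqrt{d/m}$ and $\epsilon=b+s$. For symmetric $A$, define

$$
\Phi(A)=\min_{u>\lambda_{\max}(A)}\Big\{u+\frac{\epsilon^2}{d}\operatorname{tr}(uI-A)^{-1}\Big\}.
$$

Then $\Phi(A)\ge\lambda_{\max}(A)$ and $\Phi(0)=2\epsilon$. At the minimizing $u$, let $R=(uI-A)^{-1}$ and $\Psi=(\epsilon^2/d)R^2$. Stationarity in $u$ gives $\operatorname{tr}\Psi=1$, and Cauchy–Schwarz gives $\operatorname{tr}R\le d/\epsilon$. Since $(1-t)^{-1}\le1+t+2t^2$ for $|t|\le\frac12$, keeping the same $u$ shows that

$$
\Phi(A+D)\le\Phi(A)+\operatorname{tr}(\Psi D)+2\operatorname{tr}(\Psi DRD)\quad\text{if }\|R^{1/2}DR^{1/2}\|_{\rm op}\le\tfrac12. \tag{7}
$$

Start at $A=0$. Given the current $A$, accept the next pair $(Y,B)$ if

$$
\|R^{1/2}YR^{1/2}\|_F\le m/6\quad\text{and}\quad\operatorname{tr}(RB)\le m/6 .
$$

Let $\zeta$ be the indicator of acceptance, and add $D=(\zeta(Y+B)-\mathbb EY)/m$ to $A$. The expectations below are conditional on the past.

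Expanding in an eigenbasis of $R$ gives

$$
\mathbb E\|R^{1/2}YR^{1/2}\|_F^2\le\sigma^2(\operatorname{tr}R)^2\le dm,\qquad\mathbb E\operatorname{tr}(RB)\le b\operatorname{tr}R\le d .
$$

By Markov's inequality, the rejection probability is at most $42d/m$. By Jensen's inequality, $\|R^{1/2}(\mathbb EY)R^{1/2}\|_F\le\sqrt{dm}\le m/6$. So (7) always applies.

For the linear term, Minkowski's inequality gives $\mathbb E(\operatorname{tr}\Psi Y)^2\le\sigma^2$. Hence

$$
m\,\mathbb E\operatorname{tr}(\Psi D)=-\mathbb E[(1-\zeta)\operatorname{tr}\Psi Y]+\mathbb E[\zeta\operatorname{tr}\Psi B]\le\sqrt{42}\,s+b .
$$

For the quadratic term, the form $\mathcal Q(D)=\operatorname{tr}(\Psi DRD)$ equals $\sum_{j,k}\Psi_{jj}R_{kk}D_{jk}^2$ in the same basis. We have

$$
\mathbb E(\zeta Y_{jk}-\mathbb EY_{jk})^2\le\operatorname{Var}Y_{jk}+(\mathbb EY_{jk})^2\le\sigma^2,
$$

so $\mathbb E\mathcal Q(\zeta Y-\mathbb EY)\le\sigma^2d/\epsilon\le ms$. Also $BRB\preceq\operatorname{tr}(RB)\,B$, so $\mathbb E\mathcal Q(\zeta B)\le mb/6$. Using $\mathcal Q(D_1+D_2)\le2\mathcal Q(D_1)+2\mathcal Q(D_2)$, we obtain $2m\,\mathbb E\mathcal Q(D)\le4s+2b/3$.

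After $m$ steps,

$$
\mathbb E\Phi(A)\le2\epsilon+\sqrt{42}\,s+b+4s+\tfrac23b\le4b+13s .
$$

Let $J$ be the set of accepted indices. ∎

### B.3 Exact Certificates from One Sample

Set $K_0=1560^2$.

**Proposition B.2.** Let $(g,B)$ be a random pair, where $g$ satisfies the first two lines of (2), $B\succeq0$ is $d\times d$, and $\mathbb EB\preceq bI$ with $b>0$. Draw $m\ge K_0\kappa r_\star d$ independent copies. With probability at least $1-e^{-r_\star d}$, the following holds for the pair $(E,\mathcal T)$ of every rank-$r_\star$ matrix. The matrices $\mathcal P_{\mathcal T}g_i$ span $\mathcal T$, and there are $a_i>0$ with

$$
\sum_ia_ig_i=E+W,\qquad W\in\mathcal T^\perp,\qquad\|W\|_{\rm op}\le\tfrac12,\qquad\Big\|\sum_ia_iB_i\Big\|_{\rm op}<\frac{200\,b\sqrt{r_\star}}{c}.
$$

*Proof.* Let $\|H\|_{(r_\star)}$ be the Euclidean norm of the largest $r_\star$ singular values of $H$. It equals $\max_{v\in\mathcal V}\langle H,v\rangle$, where $\mathcal V$ is the convex hull of the matrices of rank at most $r_\star$ and unit Frobenius norm. By convexity, $\mathbb E\langle g,v\rangle^2\le C^2$ for $v\in\mathcal V$. Put $\theta=c/(480b)$. For $\|e\|_F=1$, define

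$$
\psi(e)=\min_{0\le a_i\le1/(cm)}\Big\{\Big\|e-\sum_ia_ig_i\Big\|_{(r_\star)}+\theta\Big\|\sum_ia_iB_i\Big\|_{\rm op}\Big\}\in[0,1].
$$

**Step 1: the mean for a fixed $e$.** Consider the set of matrices $\mathbb E[\varphi g]$, where $\varphi$ ranges over measurable functions of the example with values in $[0,1/c]$. This set is convex and compact, with support function $H\mapsto c^{-1}\mathbb E\langle g,H\rangle_+$. For every $H$,

$$
\langle e,H\rangle\le\|H\|_F\le\frac1c\,\mathbb E\langle g,H\rangle_++\frac{\|H\|_*}{20\sqrt{r_\star}} .
$$

Indeed, the first term suffices when the first line of (2) applies, and the second suffices otherwise. By separation, some $\varphi$ satisfies $\|e-\mathbb E[\varphi g]\|_{\rm op}\le1/(20\sqrt{r_\star})$.

Apply Lemma B.1 to the pair $(\varphi\widetilde g,\ \theta\varphi B/\sqrt{r_\star})$. By (4) we may take $\sigma^2=\kappa$, and the mean of the second matrix is at most $\theta b/(c\sqrt{r_\star})$ times the identity. Let $a_i=\varphi_i/m$ for $i\in J$ and $a_i=0$ otherwise. Put

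$$
D=\sum_ia_ig_i-\mathbb E[\varphi g],\qquad B'=\frac{\theta}{\sqrt{r_\star}}\sum_ia_iB_i,\qquad\mu=\lambda_{\max}(\widetilde D+B').
$$

Since $B'\succeq0$, we have $\|D\|_{\rm op}\le\mu$, and then $\|B'\|_{\rm op}\le2\mu$. Thus $\psi(e)\le\frac1{20}+3\sqrt{r_\star}\,\mu$, and

$$
\mathbb E\psi(e)\le\frac1{20}+\frac{12\theta b}{c}+39\sqrt{\frac{\kappa r_\star d}{m}}\le\frac1{10}.
$$

**Step 2: concentration.** By the minimax theorem,

$$
\psi(e)=\max_{v\in\mathcal V,\ \Psi\succeq0,\ \operatorname{tr}\Psi=1}\Big\{\langle e,v\rangle-\frac1{cm}\sum_i\big(\langle g_i,v\rangle-\theta\langle B_i,\Psi\rangle\big)_+\Big\}.
$$

Fix a maximizer $(v,\Psi)$ for the sample. If the $i$-th pair is replaced by an independent copy $(g_i',B_i')$, evaluating at the same $(v,\Psi)$ shows that $\psi(e)$ falls by at most $|\langle g_i',v\rangle|/(cm)$. The sum in Fact 1 is therefore at most $\kappa/m$. This gives

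$$
\Pr\big(\psi(e)>3/20\big)\le e^{-m/(1600\kappa)} .
$$

**Step 3: uniformity.** The function $\psi$ is $1$-Lipschitz in $e$. Apply Fact 2 with $k=3r_\star$ and $\epsilon=1/20$. Except with probability at most $180^{3r_\star(d+1)}e^{-m/(1600\kappa)}\le e^{-r_\star d}$,

$$
\psi(e)\le\tfrac15\quad\text{for all }e\text{ with }\|e\|_F=1,\ \operatorname{rank}e\le3r_\star. \tag{8}
$$

The rest of the proof is deterministic and uses only (8).

**Step 4: exact correction.** Fix $\mathcal T$ and $e_0\in\mathcal T$, so that $\operatorname{rank}e_0\le2r_\star$. Given $e_t$ of rank at most $3r_\star$, rescaling (8) gives $a^t\ge0$ such that $D_t=e_t-\sum_ia_i^tg_i$ satisfies

$$
\|D_t\|_{(r_\star)}+\theta\Big\|\sum_ia_i^tB_i\Big\|_{\rm op}\le\tfrac15\|e_t\|_F .
$$

Write $D_t=D_t'+D_t''$, where $D_t'$ is a best approximation of rank at most $r_\star$. Then $\|D_t'\|_F\le\|e_t\|_F/5$ and $\|D_t''\|_{\rm op}\le\|e_t\|_F/(5\sqrt{r_\star})$. Set

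$$
e_{t+1}=D_t'+\mathcal P_{\mathcal T}D_t'',\qquad W_t=\mathcal P_{\mathcal T^\perp}D_t'' .
$$

The matrix $e_{t+1}$ has rank at most $3r_\star$, and $\|W_t\|_{\rm op}\le\|D_t''\|_{\rm op}$. Since $\|\mathcal P_{\mathcal T}H\|_F\le\sqrt{2r_\star}\|H\|_{\rm op}$,

$$
\|e_{t+1}\|_F\le\tfrac{1+\sqrt2}{5}\|e_t\|_F\le\tfrac12\|e_t\|_F .
$$

Sum the identities $e_t-e_{t+1}=\sum_ia_i^tg_i+W_t$ over $t\ge0$. The series $a(e_0)=\sum_ta^t$ converges because $a_i^t\le\|e_t\|_F/(cm)$. With $W=-\sum_tW_t\in\mathcal T^\perp$, we obtain

$$
\sum_ia_i(e_0)g_i=e_0+W,\qquad\|W\|_{\rm op}\le\frac{2\|e_0\|_F}{5\sqrt{r_\star}},\qquad\Big\|\sum_ia_i(e_0)B_i\Big\|_{\rm op}\le\frac{192\,b\|e_0\|_F}{c}.
$$

As $e_0\in\mathcal T$ was arbitrary, the matrices $\mathcal P_{\mathcal T}g_i$ span $\mathcal T$. Since $\|E\|_F=\sqrt{r_\star}$, the vector $a(E)$ meets both required bounds strictly. Finally, $u=\mathbf 1+a(-\mathcal P_{\mathcal T}\sum_ig_i)$ is a positive vector with $\sum_iu_ig_i\in\mathcal T^\perp$. Adding a small multiple of $u$ to $a(E)$ makes all weights positive and preserves the bounds. ∎

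### B.4 Proof of Theorem 4.3

By (4) and $\|Z\|_F^2=2\|M_\star\|_*$, we have $\mathbb EB_x\preceq bI$ with $b=2\beta\|M_\star\|_*$. Apply Proposition B.2 to $(g_x,B_x)$ and set $w=\lambda a$. Then (C1) holds with $\gamma=1/2$, and (C2) holds because the projected gradients span $\mathcal T$. For $r\ge(1+800\Lambda)r_\star$,

$$
\Big\|\sum_iw_iB_i\Big\|_{\rm op}<\frac{400\lambda\beta\sqrt{r_\star}\,\|M_\star\|_*}{c}=400\lambda\Lambda r_\star\le(r-r_\star)\gamma\lambda .
$$

This is (R1), and Proposition 4.2 applies. ∎

### B.5 Proof of Theorem 4.4

**Construction.** Put $\delta=11/\sqrt\kappa\le1$, $s=\Lambda\delta/(11\sqrt{r_\star})$ and $\alpha=r_\star/(16r)$. With diagonal blocks of sizes $r_\star$, $r$ and $n-r-r_\star$, let

$$
M_\star=s\operatorname{diag}(I,0,0),\qquad M_1=s\operatorname{diag}(0,I,0),\qquad H_0=\frac{M_1-M_\star}{\|M_1-M_\star\|_F},\qquad\widehat E=\frac{E}{\sqrt{r_\star}} .
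$$

Define

$$
f(M)=\tfrac12\|M-M_\star\|_F^2-\tfrac{1-\alpha}{2}\langle H_0,M-M_\star\rangle^2,\qquad\ell_x(M)=f(M)-\langle g_x,M-M_\star\rangle .
$$

Each $\ell_x$ is a strictly convex quadratic, so it is a squared loss up to a constant. Take $g_x=G+\xi\widehat E$. Here $G$ is standard Gaussian on the orthogonal complement of $E$. Independently, $\xi=\pm\delta$ with probabilities $(1\pm\theta)/2$, for a number $\theta\in(0,\frac12]$ chosen below. Then $\mathbb Eg_x=\lambda_0E$ with $\lambda_0=\theta\delta/\sqrt{r_\star}$, so $M_\star$ minimizes the population objective.

We may take $\beta=C=1$. To find $c$, write $H=H'+t\widehat E$ with $H'\perp E$. Each sign of $\xi$ has probability at least $1/4$, so

$$
\mathbb E\langle g_x,H\rangle_+\ge\frac14\Big(\frac{\|H'\|_F}{\sqrt{2\pi}}+\frac{\delta|t|}{2}\Big)\ge\frac{\delta}{11}\|H\|_F .
$$

Thus $c=\delta/11$, which gives the prescribed $\kappa$ and $\Lambda$.

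**Part 1.** Let $m_0=n^2/(100\log N)$. Apply Fact 3 with $p=n^2-1$ and $t=n/4$, and take a union bound over at most $N^{m_0}$ supports. With probability at least $1-e^{-n^2/50}$,

$$
\Big\|\sum_ia_iG_i\Big\|_F\ge\frac n2\|a\|_2\quad\text{for all }a\text{ with at most }m_0\text{ nonzero entries}.
$$

Suppose (1) holds on $m\le m_0$ examples, and put $a=w/\lambda$. Pairing (1) with $\widehat E$ gives $\sqrt{r_\star}\le\delta\sqrt m\,\|a\|_2$. Also $\|\sum_ia_iG_i\|_F\le\|E+W\|_F\le\sqrt n$. Together these give

$$
m\ge\frac{r_\star n}{4\delta^2}=\frac{\kappa r_\star n}{484}.
$$

**Parts 2 and 3.** Suppose (1) holds. Divide the objectives by $\sum_iw_i$ and put $\lambda'=\lambda/\sum_iw_i$. Up to an additive constant, $F_w$ becomes

$$
F(M)=f(M)+\lambda'\big(\|M\|_*-\langle E+W,M\rangle\big)\ge f(M).
$$

Its unique minimizer is $M_\star$. Pairing (1) with $E$ gives $\lambda'\le\delta/\sqrt{r_\star}$. The population objective has the same form, with $\lambda'=\lambda_0$.

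We claim that there is a spurious local minimum at rank $r$ whenever

$$
32\lambda'r<sr_\star . \tag{9}
$$

Under (9),

$$
F(M_1)\le\tfrac12\alpha s^2(r+r_\star)+2\lambda'sr<\tfrac18s^2r_\star .
$$

The midpoint $\overline M=(M_\star+M_1)/2$ has $r+r_\star$ singular values equal to $s/2$. If $\operatorname{rank}M\le r$ and $\langle H_0,M-\overline M\rangle=0$, the Eckart–Young theorem gives

$$
F(M)\ge\tfrac12\|M-\overline M\|_F^2\ge\tfrac18s^2r_\star .
$$

The factorized objective is coercive, so it attains a minimum on the closed set $\{(U,V):\langle H_0,UV^\top-\overline M\rangle\ge0\}$. This set contains balanced factors of $M_1$. By the last two displays, the defining inequality is strict at the minimizer. The minimizer is therefore an unconstrained local minimum. Its product is not $M_\star$, so it is spurious.

If $r<\Lambda r_\star/352$, then (9) holds for every $\lambda'\le\delta/\sqrt{r_\star}$, which proves part 2. For part 3, choose $\theta$ small enough that (9) holds with $\lambda'=\lambda_0$. ∎

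## C Proofs for Section 5

For $\tau\ge1$ and all real $t$,

$$
\rho(t)\le2\rho(t/\tau). \tag{10}
$$

For $t\ge0$ this follows because $\rho$ is decreasing. For $t<0$ it follows from $\rho(t/\tau)\ge1/2$.

**Proof of Theorem 5.1, part 1.** By (3), $\sum_iw_ig_i^\tau=\frac1N\sum_ig_i^1$, so (C1) is preserved.

Suppose (C2) failed for some $H=P\Theta Q^\top$. Then $\langle A_i,H\rangle=0$ for all $i$, and (1) gives $\operatorname{tr}\Theta=\langle E,H\rangle=0$. For small $t$, the matrix $M_\star+tH$ would have the same losses and the same nuclear norm as $M_\star$. This contradicts uniqueness, so (C2) holds.

By (10), $w_i\le2/N$, and hence $\beta_w\le\beta_1/(2\tau)$. The assumed bound on $\tau$ gives (R2), and Proposition 4.2 applies. ∎

**Proof of Theorem 5.1, part 2.** Apply Proposition B.2 with $g=A_x$, $B=0$ and $b=1$. Its event does not depend on the target. Given $M_\star$, take the resulting $a$ and set

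$$
w_i=\frac{\lambda a_i}{\rho(\mu_i(M_\star)/\tau)} .
$$

Then $\sum_iw_ig_i^\tau=\lambda\sum_ia_iA_i$, so (C1) holds with $\gamma=1/2$. Condition (C2) holds because each $g_i^\tau$ is a positive multiple of $A_i$. As $\tau\to\infty$, we have $w_i\to2\lambda a_i$, so $\beta_w\to0$ by (3). Thus (R2) holds for all large $\tau$. ∎

**Proof of Corollary 5.2.** By (3) and (10), Assumption 4.1 holds at temperature $\tau$ with the constants $c/2$, $C$ and $\beta=C^2/(4\tau)$. Substitute these into Theorem 4.3. ∎

## D Limitations

The weights are computed from the target. The results therefore determine what selection can achieve and give a lossless compression of the training set, but they are not a faster way to find $M_\star$ for the first time.

The landscape statements concern one adapted matrix and convex example losses. For a nonlinear network with gradient coverage, Proposition B.2 still yields the first-order condition (1), but we prove no global guarantee.

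The optimal dependence on $\kappa$ and $\Lambda$ is proved with squared losses. For cross-entropy we prove only the lower bound $r_\star(d-r_\star)$ on the size, and the temperature results are for two classes. We have not optimized the constants, and we report no experiments.
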